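# The Total Space of Adaptive Massively Parallel Connectivity on Short Cycles: Tight Bounds up to $c\log_S n$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much total space is needed to find connected components in the Adaptive Massively Parallel Computation (AMPC) model with local space $S$. Our inputs consist of isolated vertices and cycles of length at most $L\le S$, so every component fits on one machine. For $k\le c\log_S n$, where $c>0$ is an absolute constant, we prove that every randomized $k$-round algorithm needs total space $n\lambda_k(L)/2^{O(k)}$. Here $\lambda_1=\log$, $\lambda_2=\log^*,\dots$ is the inverse Ackermann hierarchy. For constant $k$ and $S\ge(L\log n)^4$ the bound is tight.

The proof uses no conjecture and does not restrict what machines compute or how they encode it. It assumes that the resource limits, including a limit of $S$ values per key, hold in every execution. For $S=n^\delta$ it yields graphs on which linear total space requires $\Omega(1/\delta)$ rounds, while an arbitrarily slowly growing factor of extra space allows a single round.

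## 1 Introduction

In the Adaptive Massively Parallel Computation (AMPC) model [BDE+19], $P$ machines work in synchronous rounds and communicate through a key-value store. In a round, each machine reads up to $S$ entries and writes up to $S$ entries, which become visible when the round ends. Unlike in the MPC model, a machine may choose each read after seeing the answers to its earlier reads. The *total space* is $T=PS$, and it is *optimal* if it is linear in the input size.

Latypov, Łącki, Maus and Uitto [LLMU23] asked how many rounds connectivity takes in optimal space. They obtained $O(\log^* n)$ rounds for forests and $2^{O(\log^* n)}$ expected rounds for general graphs. With slightly more space, both bounds become constant. Their forest algorithm first reduces the input to cycles that each fit on one machine, and its $\log^* n$ iterations are all spent on these short cycles.

This raises the question of whether the extra space is really needed. A word may be a hash of many unrelated edges, and even an empty answer carries information. It is therefore conceivable that a suitable encoding lets one query advance the search on many cycles at once. We show that, within $c\log_S n$ rounds, no encoding does this, and we determine the resulting trade-off on short cycles.

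### 1.1 Our Contributions

Let $\mathcal G(n,L)$ be the class of $n$-vertex graphs whose components are isolated vertices and cycles of length at most $L$. Throughout, a randomized algorithm is a distribution over deterministic algorithms. Each of these obeys the limits of the model on all of $\mathcal G(n,L)$ and stores at most $S$ values under any one key. Our main result is the following.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $k\ge1$, $3\le L\le S$ and $S^{Ck}\le n$. If a randomized $k$-round AMPC algorithm finds the connected components of every graph in $\mathcal G(n,L)$ with probability at least $2/3$, then*
$$T\ \ge\ n\,\lambda_k(L)/C^k .$$
*This holds even with shared randomness, unbounded local computation, and keys and values of unbounded length.*

A short algorithm built from known ingredients shows that $\lambda_k$ is the right function.

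**Theorem 1.2.** *Let $k\ge1$, $L\ge 3$ and $(L\log n)^4\le S\le n$. With shared randomness, the connected components of a graph in $\mathcal G(n,L)$ can be found with high probability in $k$ rounds and $O(n\lambda_k(L))$ total space, given an orientation of the cycles. The hidden constant does not depend on $k$.*

The lower bound also holds when the orientation is given, so the two theorems concern the same problem.

**Corollary 1.3.** *For connectivity on $\mathcal G(n,L)$ in this model, the following hold.*

1. *Fix $k$ and $0<\delta\le 1/(Ck)$. For $S=n^\delta$ and $L=n^{\delta/5}$, the total space needed by $k$-round algorithms is $\Theta(n\lambda_k(n))$.*
2. *Fix $\delta\in(0,1)$, let $S=n^\delta$, and let $L\le n^{\delta/5}$ tend to infinity arbitrarily slowly. Optimal space requires more than $1/(C\delta)$ rounds, whereas one round suffices with total space $O(n\log L)$.*
3. *If $(L\log n)^4\le S\le n^{1/(C\alpha(n))}$, the round complexity in optimal space is $\alpha(L)\pm O(1)$.*

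For a fixed $\delta$, these results do not give a superconstant round lower bound. They also do not give a lower bound for forests or a faster algorithm for general graphs.

### 1.2 Theoretical Motivation & Related Work

Connectivity takes $O(1)$ AMPC rounds when $S=n^\delta$ and the total space exceeds the input size by a polylogarithmic factor [BDE+19, BDE+20]. In [LLMU23] this factor is reduced to any fixed iterate of the logarithm. That paper also points out that extra total space appears to make many problems easier. Corollary 1.3 proves an instance of this phenomenon.

The closest lower bounds are those of Roughgarden, Vassilvitskii and Wang [RVW18] for MPC and of Charikar, Ma and Tan [CMT20] for AMPC. They give $\Omega(\log_S n)$ rounds for connectivity by representing the computation as a polynomial of low degree. These bounds hold for any number of machines, so they do not distinguish linear from superlinear space. They also cannot apply to our inputs, which take one round given enough space. We use their representation as a first step and inherit their limit of order $\log_S n$ rounds.

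Beame, Koutris and Suciu [BKS13] prove MPC lower bounds that do depend on total communication, but beyond one round they restrict the form of the messages. Chung, Ho and Sun [CHS20] prove lower bounds relative to a random oracle.

Inverse Ackermann lower bounds are known for superconcentrators of bounded depth [DDPW83] and for chaining on a PRAM [CR97]. From this line of work we borrow the idea of finding, in each round, a long range of scales that receives little work. Comparing rings of different lengths that share a segment is a classical idea from leader election [PKR84].

### 1.3 Technical Challenges

Suppose first that an algorithm only follows pointers and builds shortcuts. Building shortcuts of one length along all cycles costs about one query per existing shortcut. With limited space, only a few lengths can be handled per round, so some long range of lengths is neglected. Repeating the argument inside that range leads to the Ackermann function.

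An arbitrary algorithm has no shortcuts to count. We instead add a random cycle to a background graph and measure progress by resampling. The computation is *local* if the data attached to an arc is unlikely to change when distant vertices are resampled.

The main difficulty is charging for progress. A single answer can depend on $S^{\Theta(k)}$ cycles, and losing even a factor of $\log^* n$ would destroy the bound. Moreover, one query really can be related to new parts of several cycles. We show that, apart from rare coincidences, this happens only if the later of two such cycles belongs to a small set determined by the relevant part of the earlier one. We then charge that step to the later cycle instead of the query. Every cycle and every query is charged at most once.

## 2 Preliminaries

Logarithms are in base two, and $f^{(i)}$ is the $i$-th iterate of $f$. Let $\Phi_1(y)=2^y$ and $\Phi_{k+1}(y)=\Phi_k^{(y)}(1)$. On positive integers these functions are nondecreasing in $y$ and in $k$, and $\Phi_k(y)\ge 2^y$. Define
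$$\lambda_k(L)=\min\{y\ge1:\Phi_k(y)\ge L\},\qquad \alpha(L)=\min\{k\ge 1:\Phi_k(3)\ge L\}.$$
We write $z^+=\max(z,0)$.

**The model.** The vertex set is $[n]$, cycles are oriented, and $T=PS\ge n$. The table $D_0$ stores the predecessor and successor of $v$ under the key $v$. This entry is empty if $v$ is isolated.

In round $r$, each machine makes at most $S$ adaptive queries to $D_0,\dots,D_{r-1}$ and writes at most $S$ key-value pairs to $D_r$. At most $S$ pairs in a table may share a key. A query returns the possibly empty list of all values under its key, in the order of the writers. Machines keep no state between rounds; they can save their state in the table at the cost of a constant factor in $S$.

The *label* of $v$ is the entry of $D_k$ under the key $(\mathrm{out},v)$. The output is correct if two vertices have equal labels exactly when they are connected.

The definition in [BDE+19] does not limit the number of values per key. We need this limit for the polynomial representation. In the other respects our model is more permissive, and the algorithm of Section 4 does not use the extra power.

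**Lemma 2.1** (Nisan and Szegedy [NS94]). *Suppose $f:\{0,1\}^h\to\{0,1\}$ is represented by a real polynomial of degree $d$, and at some input flipping any single bit changes $f$. Then $h\le2d^2$.*

## 3 The Lower Bound

In this section we prove Theorem 1.1. Fix an algorithm as in the theorem and let $b=\lceil T/n\rceil$. We may assume $b\le L$, since $\lambda_k(L)\le L$.

The notation $O^*(\cdot)$ hides factors $S^{O(k)}$, with an absolute constant in the exponent. A probability is *negligible* if it is $O^*(n^{-0.1})$. We take $C$ large enough that every hidden factor is at most $n^{0.01}$ and every negligible probability below is at most
$$\varepsilon_0=10^{-5k-2}.$$

**High level view of the proof.** Section 3.1 attaches the data of an execution to the vertices of a random cycle. Section 3.2 shows that visiting many parts of this cycle costs many queries. Section 3.3 deduces that each round preserves locality on some range of cycle lengths. Section 3.4 shows that a local computation cannot produce correct labels.

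### 3.1 Decision trees and roots

In Sections 3.1 and 3.2 the random string of the algorithm is fixed. A *cell* is a pair (table, key), and its *content* is its list of values. A *run* is a pair (round, machine), and its content is the sequence of answers it receives. Cells and runs are called *objects*. There are $kP=O^*(n)$ runs.

A *probe* of a vertex reveals its whole component. Probes occur only in the analysis.

**Lemma 3.1.** *On $\mathcal G(n,L)$, the content of every object is computed by a decision tree that makes at most $Q=O^*(1)$ probes.*

*Proof.* We first bound degrees, following [RVW18, CMT20]. For each possible cycle $A$, let $X_A$ indicate that $A$ is present. Say that an object has degree $d$ if the indicator of each of its contents agrees on $\mathcal G(n,L)$ with a polynomial of degree at most $d$ in these variables.

Input cells have degree $1$. If all earlier cells have degree $d$, then a run has degree $Sd$, as its content is specified by at most $S$ answers. The event that a given write of a run is a given key-value pair also has degree $Sd$. So does the number of pairs written to a given cell.

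That number lies in $\{0,\dots,S\}$, so the indicator of each of its values is a polynomial of degree $S$ in it. A cell receives exactly a given set of writes if these writes occur and the total number is right. Hence the cell has degree $2S^2d$. All cells therefore have degree $d:=(2S^2)^k$.

We now adapt the maximal monomial argument of [Mid04]. Fix a cell and let $f$ be the vector of indicators of its contents. The tree works in phases. At the start of a phase, substitute the revealed information into $f$. This leaves a polynomial in the cycles on unrevealed vertices. Make it multilinear and delete all monomials that contain intersecting cycles. If the result is constant, stop. Otherwise take a monomial $X_{A_1}\cdots X_{A_j}$ of maximum degree and probe all vertices of $A_1,\dots,A_j$.

Let $G$ be the input and let $Y$ be the set of vertices revealed in this phase. Keep $G$ outside $Y$, and inside $Y$ use any subset of $A_1,\dots,A_j$. On these $2^j$ inputs the chosen monomial keeps its nonzero coefficient, by maximality. Thus some modification of $G$ inside $Y$ changes the content of the cell.

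The sets $Y$ of different phases are disjoint unions of components of $G$. With $h$ phases we thus get $h$ modifications that can be switched on independently, and each $X_A$ depends on at most one switch. Applying Lemma 2.1 to the indicator of the content on $G$ gives $h\le2d^2$. The tree therefore makes at most $2d^3L$ probes. For a run, concatenate the trees of the cells it reads. ∎

We fix these trees. The tree of the input cell of $v$ is the single probe of $v$, and we let the tree of the output cell of $v$ start by probing $v$.

A *background* is a graph $H\in\mathcal G(n,L)$ with at least $n/2$ isolated vertices. For $3\le\ell\le L$, a *random $\ell$-cycle* is a sequence $x=(x_p)_{p\in\mathbb Z_\ell}$ of independent uniform isolated vertices of $H$. Adding this cycle gives the graph $H+x$. In the negligible event that a vertex repeats, we set $H+x=H$.

An object is *changed* by $x$ if its contents on $H$ and $H+x$ differ. It is *rooted* at position $p$ if its tree, executed on $H$, probes $x_p$.

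**Observation 3.2.** *For every background $H$:*

1. *Every changed object has a root.*
2. *A fixed object has a root with probability $O^*(1/n)$.*
3. *The expected numbers of rooted runs and of changed cells are $O^*(1)$.*
4. *The probability that some run has two roots is negligible.*

*Proof.* A tree that probes no vertex of $x$ on $H$ behaves identically on $H+x$. For a fixed object, each position is a root independently with probability at most $2Q/n$. This gives the statements about runs. Finally, a changed cell is one of $\ell$ input cells, or is written on $H$ or $H+x$ by a changed run. ∎

### 3.2 Query complexity

Let $H$ be uniformly random among the graphs with prescribed numbers of cycles of each length, covering at most $0.45n$ vertices. Suppose it has $m$ cycles of length $\ell$, where $n/m=O^*(1)$.

Partition $\mathbb Z_\ell$ into arcs $W_1,\dots,W_q$ of equal length $w$, called *windows*. Let $x$ be a random $\ell$-cycle. For each $i$, let $y^i$ be a random $\ell$-cycle that agrees with $x$ on $W_i$ and is resampled elsewhere. A run *visits* $W_i$ if, on the input $H+x$, it reads a cell that is changed by $y^i$. Let $z(M)$ be the number of windows visited by the run $M$.

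**Lemma 3.3** (Global number of visits). *There is an event $\mathcal E$ of negligible probability such that, summing over the runs of any one round,*
$$\mathbb E\Big[\mathbf 1_{\neg\mathcal E}\sum_M (z(M)-2)^+\Big]\le T/m .$$

We prove the lemma by treating all $\ell$-cycles of $G=H+x$ symmetrically.

**Traces.** Let $F$ be a background and let $y$ be a sequence of $w$ isolated vertices. A *tape* $\omega$ consists of $\ell-w$ infinite sequences of independent uniform elements of $[n]$. Extend $y$ to a sequence $\hat y$ of length $\ell$ by taking from each of these the first vertex isolated in $F$. The entries before it are *skipped*.

The *trace* $\Lambda_F(y,\omega)$ consists of:

- the cells whose contents on $F$ and $F+\hat y$ differ;
- the cycles of $F$ revealed by the tree of such a cell on $F$ or on $F+\hat y$;
- the cycles of $F$ that contain a skipped vertex.

Traces have two stability properties.

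- **(S1)** If a cycle $A$ of $F$ is not in $\Lambda_F(y,\omega)$, then $\Lambda_F(y,\omega)\subseteq\Lambda_{F-A}(y,\omega)$. Here $F-A$ is obtained by deleting the edges of $A$. Indeed, the deletion affects neither $\hat y$ nor any of the tree executions above.
- **(S2)** For each $e\in\Lambda_F(y,\omega)$ there is a set of at most $2Q+L$ vertices such that $e\in\Lambda_{F+x}(y,\omega)$ whenever $x$ avoids this set. Take the vertices of $\hat y$ and, if a cell witnesses $e$, the vertices probed by its two executions.

Let $p_F(e)=\Pr(e\in\Lambda_F(y,\omega))$ for independent uniform isolated vertices $y$ and a random tape. Then $\hat y$ is a random $\ell$-cycle, and at most $L$ entries are skipped in expectation. Observation 3.2 gives
$$\sum_e p_F(e)=O^*(1),\qquad p_F(e)=O^*(1/n)\ \text{ for every cell } e. \tag{1}$$

Give every $\ell$-cycle of $H$ a uniformly random starting point, which defines its windows. Give each window of each $\ell$-cycle of $G$ an independent tape, and use the tapes of $x$ to generate the cycles $y^i$. For an $\ell$-cycle $A$ of a graph $F$, write $\Lambda_F[A,i]$ for the trace of its $i$-th window in the background $F-A$. Let $s_F(A)=\sum_i|\Lambda_F[A,i]|$.

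**Regular cycles.** An $\ell$-cycle $A$ is *heavy* in $F$ if $s_F(A)>n^{0.1}$ or $p_F(A)>n^{-0.8}$. It is *very heavy* if one of these quantities exceeds twice its threshold. The *light* elements of $F$ are all cells and all $\ell$-cycles that are not very heavy. Every light element has $p_F(e)\le2n^{-0.8}$.

For a run $M$, let $\mathrm{Seen}_F(M)$ contain the cells that $M$ reads on $F$. Add to it all elements of $\Lambda_F[A,i]$, for every $i$ and every light $\ell$-cycle $A$ revealed by the tree of $M$ on $F$. Then $|\mathrm{Seen}_F(M)|=O^*(n^{0.1})$.

An $\ell$-cycle $A$ of $G$ is *regular* if the following hold, where "light" refers to $G-A$.

- **(R1)** $A$ is not heavy in $G$.
- **(R2)** Every cycle that is very heavy in $G-A$ is heavy in $G$.
- **(R3)** No light element belongs to two of the traces $\Lambda_G[A,i]$.
- **(R4)** For every run $M$, at most one of these traces contains a light element of $\mathrm{Seen}_{G-A}(M)$.

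Let $\mathcal E$ be the event that $x$ repeats a vertex or is not regular. Given that $x$ has no repetition, and given $G$ with its starting points and tapes, $x$ is uniform among the $m+1$ cycles of length $\ell$.

**Claim 3.4.** *The probability of $\mathcal E$ is negligible.*

*Proof.* For (R1), equation (1) and Markov's inequality show that $s_G(x)>n^{0.1}$ has negligible probability. Also by (1), only $O^*(n^{0.8})$ cycles have $p_G(A)>n^{-0.8}$. The probability that $x$ is one of them is $O^*(n^{-0.2})$.

For (R2), consider an $\ell$-cycle $A$ of $H$. Given $H-A$, it is a random $\ell$-cycle conditioned on having no repetition, so $\mathbb E[s_H(A)]=O^*(1)$. The expected number of very heavy cycles in $H$ is therefore $O^*(n^{0.9})$.

Fix one of them. By (S2), each contribution to $s_H(A)$ or $p_H(A)$ is lost with probability $O^*(1/n)$ when $x$ is added. A surviving sequence $y$ only gains probability, since there are fewer isolated vertices. By Markov's inequality, either quantity loses half its value with probability $O^*(1/n)$. A union bound proves (R2).

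Now condition on $H$ with its starting points and tapes. The $q$ traces of $x$ are independent, and each contains $e$ with probability $p_H(e)$. Thus (R3) fails with probability at most
$$q^2\sum_{e\text{ light}}p_H(e)^2=O^*(n^{-0.8}).$$
A given trace contains a light element of $\mathrm{Seen}_H(M)$ with probability $O^*(n^{-0.7})$. Summing over pairs of traces and over runs, (R4) fails with probability $O^*(n\cdot n^{-1.4})$. ∎

Let $z(M,A)$ be the number of indices $i$ such that $M$ reads, on $G$, a cell of $\Lambda_G[A,i]$. Note that $z(M,x)=z(M)$.

**Claim 3.5.** *For every run $M$, we have $\sum_{A\text{ regular}}(z(M,A)-2)^+\le S$.*

*Proof.* Call a regular cycle *active* if $z(M,A)\ge3$. The tree of $M$ on $G$ reveals every active cycle $A$. Otherwise $M$ would read the same cells on $G-A$, and (R4) would give $z(M,A)\le1$.

List the active cycles in the order in which the tree reveals them. After them, list the distinct cells that $M$ reads on $G$.

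For each active $A$, take the indices counted by $z(M,A)$ and discard the exceptional index of (R4), if there is one. Charge each remaining pair $(A,i)$ to the first element of the list that comes after $A$ and belongs to $\Lambda_G[A,i]$. Such an element exists because the trace contains a cell read by $M$.

We show that no element is charged twice. Suppose that two different pairs $(A,i)$ and $(A',i')$ are charged to $e$, where $A$ is not later than $A'$. By (R1), and by (R2) for $A'$, every active cycle other than $A'$ is light in $G-A'$. In particular $e$ is light there. Property (R3) now excludes $A=A'$.

Hence $A'$ lies strictly between $A$ and $e$ in the list. By the choice of $e$, we have $A'\notin\Lambda_G[A,i]$, so (S1) gives $e\in\Lambda_{G-A'}[A,i]$. The tree of $M$ reveals $A$ before it probes any vertex of $A'$, so it also reveals $A$ on $G-A'$. Since $A$ is light there, $e\in\mathrm{Seen}_{G-A'}(M)$. But then $i'$ is the discarded index of $A'$, a contradiction.

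If there are $a$ active cycles, it follows that $\sum_{A\text{ active}}(z(M,A)-1)\le a+S$. ∎

*Proof of Lemma 3.3.* Sum Claim 3.5 over the $P$ runs of the round, and use that $x$ is uniform among the $m+1$ cycles of length $\ell$. ∎

### 3.3 Measure of progress (locality per round)

**The background.** Let $\Gamma=576kb/\varepsilon_0$. For integers $t\ge1$ we define lengths $U_h(t)$, starting with $U_0(t)=6t$. For $h\ge1$, put
$$K=\Gamma t^3,\qquad t_1=96t,\qquad u_j=U_{h-1}(2t_j),\qquad t_{j+1}=3u_j,\qquad U_h(t)=6t\,u_K. \tag{2}$$

For every pair $(h,t)$ with $1\le h\le k$ and $U_h(t)\le L$, the background $H$ gets $\lfloor n/(4kt^2U_h(t))\rfloor$ cycles of length $U_h(t)$. All cycles are placed uniformly at random on disjoint vertex sets. Together they cover at most $(\pi^2/24)n<0.45n$ vertices. Those of length $U_h(t)$ cover at least $n/(8kt^2)$ vertices.

From now on, probabilities are also taken over $H$ and the random string.

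**Locality.** The runs of round $r$ form *layer* $2r-1$, and the cells of $D_r$ form layer $2r$. For an interval $I$ of positions, let $\sigma_j(x,I)$ record the contents on $H+x$ of all objects in layers at most $j$ that have a root in $I$. Let $I^{+t}$ be $I$ extended by $t$ positions at each end.

**Definition 3.6.** Layer $j$ is *$(t,u,\varepsilon)$-local* if the following holds for all $\ell,\ell'\le u$ and every nonempty interval $I$ with $|I|+2t\le\min(\ell,\ell')$. If $x,x'$ are random cycles of lengths $\ell,\ell'$ that agree on $I^{+t}$ and are otherwise independent, then
$$\Pr\big(\sigma_j(x,I)\ne\sigma_j(x',I)\big)\le\varepsilon .$$

**Lemma 3.7** (One round). *Let $1\le r\le k$, $u=U_{k-r+1}(t)\le L$ and $\varepsilon\ge\varepsilon_0$. If layer $2r-2$ is $(t,u,\varepsilon)$-local, then layer $2r$ is $(t',U_{k-r}(t'),10^5\varepsilon)$-local for some $t'$ with $U_{k-r}(t')\le u$.*

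We first show that local data is not enough to name a cell rooted far away.

**Claim 3.8.** *Let layer $j$ be $(t,u,\varepsilon)$-local, with $\varepsilon\ge\varepsilon_0$. Let $x$ be a random $\ell$-cycle, where $|I|+2t\le\ell\le u$. For every run rooted in $I$, form a list of at most $2S$ cells using only the random string, $H$, the vertices $(x_p)_{p\in I}$ and $\sigma_j(x,I)$. The probability that some listed cell has a root outside $I^{+t}$ is at most $2\varepsilon$.*

*Proof.* Resample $x$ outside $I^{+t}$ to get $x'$. Except with probability $\varepsilon$, both cycles produce the same lists. The lists produced by $x'$ have expected total size $O^*(1)$ and are independent of the vertices of $x$ outside $I^{+t}$. By Observation 3.2, they contain a cell rooted at one of those vertices with negligible probability. ∎

For the next two claims, assume the hypothesis of Lemma 3.7, and take $K,t_j,u_j$ from (2) with $h=k-r+1$.

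Let $M$ be a run of round $r$ with a root $a$. Its *radius* $R(M,a)$ is the largest cyclic distance from $a$ to a root of a cell that $M$ reads on $H+x$, or $0$ if there is none. Write $|a|$ for the cyclic distance from $a$ to $0$. Let $\mathcal X_j(x)$ be the event that some such pair $(M,a)$ satisfies
$$|a|\le u_j\qquad\text{and}\qquad R(M,a)\ge\max(|a|,\,t_j/3).$$

**Claim 3.9.** *There is a $j\le K$ such that $\Pr(\mathcal X_j(x))\le242\varepsilon$ for a random $u$-cycle $x$.*

*Proof.* Split $\mathbb Z_u$ into an even number of windows of length $3t$, and draw the cycles $y^i$ of Section 3.2. The middle $t$ positions of a window are its *core*. Removing the cores of two opposite windows leaves two arcs, which we call *sides*.

For a side $I$ and a round-$r$ run rooted in $I$, simulate the run with the following answers. Cells rooted in $I$ are answered as on $H+x$, and all other cells as on $H$. List the cells it asks for, stopping after $S$ queries or when its behavior is undefined.

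Call two opposite windows *good* if both of the following hold.

- For each of the two windows $W_i$, the cycles $x$ and $y^i$ have the same $\sigma_{2r-2}$ on its core.
- No cell listed for either side has a root on the other side.

By locality and Claim 3.8, a window is bad with probability at most $6\varepsilon$.

Suppose that the pair is good, and that a run rooted on a side $I$ reads a cell rooted on the other side $J$. Then it visits one of the two windows. To see this, take the first cell it reads that is rooted in $J$, or is changed and not rooted in $I$. All earlier answers agree with the simulation, so this cell is listed and has no root in $J$. It is therefore changed and rooted in a core. By goodness, the corresponding $y^i$ changes it too.

By rotation invariance, we may replace position $0$ in the definition of $\mathcal X_j$ by a uniformly random center. Call a center *calm* if, in every ball around it, at most a $1/20$ fraction of the positions lie in bad windows.

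The other centers are covered by arcs in which this fraction exceeds $1/20$. A minimal subcover contains each position at most twice. So the number of such centers is at most $40$ times the number of bad positions, and the random center is calm except with probability $240\varepsilon$.

Let $(M,a)$ witness $\mathcal X_j$ at a calm center, and put $R=R(M,a)\ge32t$. Take a shortest path from $a$ to the root that defines $R$. It lies in the ball of radius $2R$ around the center, so it has at most $(4R+1)/20\le R/4$ bad positions. The windows in its interior cover at least $R-6t$ positions, so at least $R/(4t)-2$ of them are good.

Since $R\le u/2$, these windows belong to different opposite pairs, and each pair separates the ends of the path. Hence
$$z(M)-2\ \ge\ R/(4t)-4\ \ge\ R/(8t). \tag{3}$$

The number of pairs (center, $j$) witnessed by a fixed $(M,a)$ is at most
$$\sum_{j:\ t_j\le3R}\big(2\min(R,u_j)+1\big)\le9R .$$
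Here we use that the $u_j$ at least double, and that $u_j=t_{j+1}/3\le R$ in every term but the last. By (3), at most $72t\,(z(M)-2)^+$ of these pairs have a calm center.

Now exclude non-calm centers, the event $\mathcal E$, and the event that some run has two roots. The excluded probability is at most $241\varepsilon$. Let $m$ be the number of $u$-cycles in $H$. By Lemma 3.3, the remaining probabilities of $\mathcal X_1,\dots,\mathcal X_K$ sum to at most
$$\frac{72t}{u}\cdot\frac Tm\le576kbt^3=\varepsilon_0K .$$
One of them is therefore at most $\varepsilon_0$. ∎

Fix this $j$. We transfer the bound to shorter cycles.

**Claim 3.10.** *If $2t_j\le\ell\le u_j$, then $\Pr(\mathcal X_j(x))\le1215\varepsilon$ for a random $\ell$-cycle $x$.*

*Proof.* Let $\mathcal Y$ be the event that $\mathcal X_j(x)$ has a witness with $|a|\le\ell/6$. Any other witness has radius at least $\ell/6\ge t_j/3$, and a random rotation turns it into a witness of $\mathcal Y$ with probability at least $1/4$. Thus $\Pr(\mathcal X_j(x))\le5\Pr(\mathcal Y)$.

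Cut $x$ opposite to position $0$ and extend the resulting path to a random $u$-cycle $x^*$. Note that $u\ge2\ell$. Except with probability $\varepsilon$, the two cycles have the same $\sigma_{2r-2}$ on the inner $\ell-2t$ positions, which include all $p$ with $|p|\le\ell/3$. Assume this, and let $(M,a)$ witness $\mathcal Y$.

If $M$ receives the same answers on $H+x$ and $H+x^*$, its radius on $x^*$ is at least its radius on $x$. Otherwise, consider the first cell whose answers differ. It is changed by $x$ or $x^*$, so it has a root on $x^*$, and this root satisfies $|p|>\ell/3$. The radius on $x^*$ is then at least $\ell/6$.

In both cases $\mathcal X_j(x^*)$ holds. Claim 3.9 gives $\Pr(\mathcal Y)\le243\varepsilon$. ∎

*Proof of Lemma 3.7.* **Runs.** Let $x,x'$ have lengths at most $u_j$ and agree on $I^{+t_j}$. Except with probability $\varepsilon$, they have the same $\sigma_{2r-2}$ on $I^{+(t_j-t)}$.

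Assume this, and suppose that a run rooted in $I$ has different contents on the two inputs. The first cell with different answers is changed by one of the cycles. On that cycle it has a root, which lies outside $I^{+(t_j-t)}$. A shortest path from the root of the run to this root passes an endpoint of $I$. Hence $\mathcal X_j$ holds with that endpoint in place of $0$.

There are two cycles and two endpoints. By Claim 3.10, layer $2r-1$ is $(t_j,u_j,\varepsilon')$-local with $\varepsilon'=5000\varepsilon$.

**Cells.** Let $x,x'$ agree on $I^{+2t_j}$. Except with probability $\varepsilon'$, they have the same $\sigma_{2r-1}$ on $I^{+t_j}$.

On $x$, apply Claim 3.8 to the complement of $I^{+t_j}$. For each round-$r$ run rooted there, list the cells it writes on $H$ and on $H+x$. Except with probability $2\varepsilon'$, none of these is rooted in $I$. Do the same on $x'$.

Now consider a cell of $D_r$ rooted in $I$. Runs rooted in $I^{+t_j}$ write the same values to it on both inputs. Every other run writes to it exactly what it writes on $H$. Thus layer $2r$ is $(2t_j,u_j,5\varepsilon')$-local, and we take $t'=2t_j$. ∎

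### 3.4 Proof of Theorem 1.1

It remains to bound the lengths in (2) and to use the correctness of the algorithm.

**Claim 3.11.** *For $h\ge1$, we have $U_h(t)\le\Phi_h(7\Gamma t^3)$.*

*Proof.* For $h=1$ we have $t_{j+1}=36t_j$, so $U_1(t)=192t^2\cdot36^K\le2^{7K}$.

For $h\ge2$, write $\Phi=\Phi_{h-1}$ and $v_j=56\Gamma t_j^3$. By induction $u_j\le\Phi(v_j)$, and so
$$v_{j+1}\le1512\,\Gamma\,\Phi(v_j)^3\le\Phi(v_j)^4\le\Phi(\Phi(v_j)).$$
Also $v_1=56\cdot96^3K\le2^K\le\Phi^{(K+1)}(1)$. Therefore
$$U_h(t)=2t\,t_{K+1}\le v_{K+1}\le\Phi^{(3K+1)}(1)\le\Phi_h(7K).\qquad∎$$

*Proof of Theorem 1.1.* Suppose that $U_k(1)\le L$. An input cell depends only on its vertex and the two neighbors, so layer $0$ is $(1,U_k(1),\varepsilon_0)$-local. After $k$ applications of Lemma 3.7, layer $2k$ is $(t,6t,1/100)$-local for some $t$ with $6t\le L$.

Draw a random $6t$-cycle $x$. Resample it outside $[-t,t]$ to get $x'$, and resample $x'$ outside $[2t,4t]$ to get $x''$. These intervals are disjoint, so $x$ and $x''$ are independent given $H$.

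The output cell of a vertex is rooted at that vertex. By locality, correctness and locality again,
$$\mathrm{label}_{H+x}(x_0)=\mathrm{label}_{H+x'}(x'_0)=\mathrm{label}_{H+x'}(x'_{3t})=\mathrm{label}_{H+x''}(x''_{3t}),$$
except with probability $1/3+2/100$ plus a negligible term.

Except with negligible probability, $x''$ avoids both $x$ and the at most $Q$ vertices probed by the tree of the first label on $H+x$. The same holds with the two cycles exchanged. Both labels are then unchanged on $H+x+x''$. So two different components of this graph get the same label with probability more than $1/2$, which contradicts correctness.

Hence $L<U_k(1)\le\Phi_k(7\Gamma)$. This gives $\lambda_k(L)\le7\Gamma\le C^k\,T/n$ for a large enough constant $C$. ∎

## 4 A Matching Algorithm

In this section we prove Theorem 1.2 and Corollary 1.3. The algorithm combines two procedures from [BDE+19]: linking sampled vertices, and walking until a smaller random rank appears. The sampling rates follow the Ackermann-type schedule familiar from range queries [Yao82, AS87].

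Each vertex $v$ has an independent uniform rank $\rho(v)\in(0,1)$, taken from the shared randomness. It belongs to *level* $e$ if $\rho(v)\le2^{-e}$. Its *$e$-link* then points to the next vertex of level $e$ on its cycle. We treat isolated vertices as cycles of length one, so the input provides the $0$-links.

Let $b=\lambda_k(L)+1$, $e_{\max}=\lceil\log L\rceil$ and $N(e)=b\,2^{\lfloor e/2\rfloor}$. Define
$$f_0(e)=e+1,\qquad f_{i+1}(e)=f_i^{(N(e))}(e).$$

**Algorithm 1** (Connected components of short cycles). Start with $E_1=\{0\}$.

1. In round $r<k$, take each $e\in E_r$ and each $e'=f_{k-r}^{(i)}(e)\le e_{\max}$ with $0\le i<N(e)$. Every vertex of level $e'$ follows $e$-links to find its $e'$-link, and writes it. These values $e'$ form $E_{r+1}$.
2. In round $k$, every vertex takes the largest level $e\in E_k$ to which it belongs. It follows $e$-links until it meets a smaller rank or returns to itself.
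3. Still in round $k$, a vertex that returns to itself follows $0$-links around its cycle and writes its own name as the label of each vertex.

Only the vertex of minimum rank returns to itself, so the labels are correct. The algorithm reads only the preceding table, writes each key once, and uses keys and values of $O(\log n)$ bits.

### 4.1 Query complexity

**Lemma 4.1.** *Each round of Algorithm 1 makes $O(bn)$ queries and writes in expectation.*

*Proof.* We first check that $f_k(0)>e_{\max}$. For $k=1$ we have $f_1(0)=b=e_{\max}+1$. In general, the $f_i$ are increasing, and induction on $i\ge1$ gives $f_i(2y)\ge2\Phi_i(y)$ for $y\ge1$. The base case uses $b\ge2$, and the step uses $N(2y)\ge y$. For $k\ge2$ it follows that
$$f_k(0)\ge f_{k-1}^{(b-1)}(2)\ge2\Phi_k(b-1)\ge2L .$$
By induction on $r$, the intervals $[e,f_{k-r+1}(e))$ with $e\in E_r$ are disjoint and cover $\{0,\dots,e_{\max}\}$.

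In step 1, the walks for one value $e'$ use each $e$-link at most once. The expected cost is therefore $O\big(n\sum_e N(e)2^{-e}\big)=O(bn)$.

In step 2, a vertex of rank $\rho$ that walks on level $e$ takes at most $2^{-e}/\rho$ steps in expectation. For $e'<e_{\max}$, the vertices with rank in $(2^{-e'-1},2^{-e'}]$ thus cost at most $n2^{-e}$ in expectation. Each $e\in E_k$ serves at most $N(e)$ values of $e'$, so the sum is again $O(bn)$.

The expected number of vertices of level $e_{\max}$ is at most $n/L$, and each takes at most $L$ steps. Step 3 costs $O(n)$. ∎

### 4.2 Proofs of Theorem 1.2 and Corollary 1.3

*Proof of Theorem 1.2.* We may assume $k\le\alpha(L)$, since $\lambda_{\alpha(L)}(L)\le3$.

**Total space.** In each round a vertex does $O(L^2)$ work, so a cycle does $O(L^3)$ work. Different cycles are independent. By Lemma 4.1 and a Chernoff bound, the total is $O(bn)$ with high probability.

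**Local space.** Assign the vertices independently at random to $\Theta(bn/S)$ machines, with a large enough constant. Since $S\ge(L\log n)^4$, a second Chernoff bound shows that no machine needs more than $S$ operations, with high probability. A machine that reaches this limit stops, so the limits hold in every execution. ∎

*Proof of Corollary 1.3.* Part 1 follows from both theorems, because $\lambda_k(n^{\delta/5})=\Theta(\lambda_k(n))$. For part 2, Theorem 1.1 gives $T=\omega(n)$ for every $k\le1/(C\delta)$, and Theorem 1.2 with $k=1$ gives the algorithm.

For part 3, Theorem 1.2 with $k=\alpha(L)$ uses optimal space. Conversely, suppose that $T\le bn$ for a constant $b$ and that $k<\alpha(L)$. Theorem 1.1 applies and gives $L\le\Phi_k(C^kb)$.

The numbers $a_i=\Phi_i(3)$ satisfy $a_{i+2}=\Phi_i(a_{i+1})\ge2^{a_{i+1}}$. So there is a constant $k_0$ with $a_{i+1}\ge C^ib$ for all $i\ge k_0$. For $i=\max(k,k_0)$ we get $L\le a_{i+2}$, and hence $k\ge\alpha(L)-O(1)$. ∎
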